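# A Short Proof of the Generalization Bound for Quasi-Hyperbolic Momentum

Claude

*Autonomous unpublished manuscript*

This article gives an elementary proof of the main theorem of Sun, Yang, Xun, and Zhang [13, Theorem 3], a PAC-Bayesian bound for quasi-hyperbolic momentum (QHM).

***Generalization:*** The original proof imports a second-order expansion of coupled matrix equations. We replace it with one change of variable in a scalar recursion and one Gram–Schmidt step. We recover the same constants, also when the Hessian and the noise covariance do not commute. The original proof discards higher-order terms, and we bound them explicitly at every stable learning rate. For small learning rates the published inequality follows with no error term. Without an error term or a restriction, it is false.

***Convergence:*** As a supplement, we give a short proof of the non-convex bound [13, Theorem 4], under a step size condition implicit in its original proof.

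Additional Key Words and Phrases: SGD momentum, stationary distribution, PAC-Bayesian bound

## 1 INTRODUCTION

A learner minimizes an expected risk $\mathcal R(\theta)$, $\theta\in\mathbb R^d$, but observes only the empirical risk $\hat{\mathcal R}(\theta)$ of $N$ examples. QHM [7] is a family of optimizers for this task that contains SGD, heavy ball, and Nesterov's method. Its hyperparameters are the learning rate $\alpha$, momentum $\beta$, discount factor $\nu$, and batch size $b$.

Near a minimizer with Hessian $A$ and gradient noise covariance $\Sigma/b$, the iterates settle into a stationary distribution $Q$. For a prior $\mathcal N(\theta_0,\lambda_0I_d)$, Theorem 3 of [13] states that, with probability at least $1-\epsilon$,

$$
\mathcal R(Q)-\hat{\mathcal R}(Q)\le\sqrt{\frac{C_1+C_2}{2N-1}},\tag{1}
$$

where

$$
\begin{aligned}
C_1&=\frac{\|\theta_0\|^2}{2\lambda_0}+\frac d2\log\lambda_0-\frac d2-\frac12\log\det(\Sigma A^{-1})+\log\frac N\epsilon+2,\\
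C_2&=-\frac d2\log\frac{\alpha}{2b}+\frac{\alpha\operatorname{tr}(\Sigma A^{-1})}{4\lambda_0b}+\frac{\alpha^2h\operatorname{tr}\Sigma}{4\lambda_0b},\\
h&=\frac{(4\nu^2-2\nu-1)\beta^2-2\nu\beta+1}{2(1-\beta^2)}.
\end{aligned}
$$

The statement omits higher-order terms in $\alpha$, as explained at the end of [13, Appendix A.1].

### 1.1 Motivation

The work in proving (1) is to control the trace and determinant of the covariance $\Sigma_\theta$ of $Q$.

***Trace.*** The proof in [13] starts from matrix identities for the Taylor coefficients of the joint covariance of parameter and momentum. These are derived separately in [2], and the remainder is not quantified.

***Determinant.*** The proof then solves $AX+XA=\Sigma$ as $X=\frac12\Sigma A^{-1}$, which requires $A\Sigma=\Sigma A$. For $A=\operatorname{diag}(1,3)$ and $\Sigma=\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$, the true determinant is $\frac1{12}-\frac{t^2}{16}$, while that formula gives $\frac1{12}-\frac{t^2}{12}$.

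Both matrix computations can be avoided. The trace involves only one-dimensional marginals, and the determinant needs only a lower bound.

### 1.2 Contribution

(1) In one dimension, we shift the parameter by a multiple of the momentum so that the two become uncorrelated. The exact variance follows by squaring and multiplying the two update equations.

(2) This scalar variance gives both the trace and a lower bound on the determinant. We solve no matrix equation, expand no matrix, and use no lemma from [2] or [13].

(3) We make the omitted terms explicit and show that they cannot be dropped in general.

### 1.3 Article Organization

Section 2 fixes the model, and Section 3 reduces the bound to a trace and a determinant. Section 4 proves the main theorem. Section 5, which the main theorem does not need, treats convergence. Section 6 discusses earlier work. The Appendix contains the proofs of all auxiliary statements.

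## 2 BACKGROUND

### 2.1 Quasi-hyperbolic Momentum

For $\alpha>0$, $0\le\beta<1$, and $0\le\nu\le1$, QHM [13, Algorithm 1] uses stochastic gradients $\hat g_k$ as follows:

$$
m_{k+1}=\beta m_k+(1-\beta)\hat g_k,\qquad
\theta_{k+1}=\theta_k-\alpha\big[(1-\nu)\hat g_k+\nu m_{k+1}\big].\tag{2}
$$

We use three nonnegative constants,

$$
u=\frac{\beta(1-\nu)}{1-\beta},\qquad
w=\frac{1+\beta-2\nu\beta}{2(1+\beta)},\qquad
v=(2u+1)w=\frac{(1+\beta-2\nu\beta)^2}{2(1-\beta^2)}.
$$

Expanding the square gives $h=v-u$. We write $h_-=\max(-h,0)$.

### 2.2 Local Model and Generalization Error

We work in the local model of [13, Assumptions 1 and 2], with the origin at the minimizer.

**Assumption 1 (Quadratic Risk and Gaussian Noise).** *The gradients are $\hat g_k=A\theta_k+\xi_k$, where the $\xi_k\sim\mathcal N(0,\Sigma/b)$ are independent and $A,\Sigma$ are positive definite.*

We call the hyperparameters *stable* if $\alpha w\|A\|<1$. This is the entire stability region of (2) [2]. The posterior $Q$ is the stationary law of $\theta_k$.

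The examples are i.i.d. and the loss takes values in $[0,1]$, as required by the PAC-Bayesian theorem used in [13]. The risks $\mathcal R(Q)$ and $\hat{\mathcal R}(Q)$ are averages over $\theta\sim Q$, and we put $\Delta=\mathcal R-\hat{\mathcal R}$. The prior $P$ is chosen before the sample, and $\theta_0$ is its mean measured from the minimizer. The minimizer, $A$, $\Sigma$, and the hyperparameters may all depend on the sample.

## 3 LOGICAL FRAMEWORK: WHAT HAS TO BE COMPUTED?

We use a standard form of McAllester's bound [9], proved in Appendix A.3 for completeness.

**Proposition 1 (PAC-Bayesian Bound).** *With probability at least $1-\epsilon$, every distribution $Q$ satisfies*

$$
(2N-1)\Delta(Q)^2\le \mathrm{KL}(Q\|P)+\log\frac{\sqrt{2N}}{\epsilon}.
$$

For $Q=\mathcal N(0,\Sigma_\theta)$ and $P=\mathcal N(\theta_0,\lambda_0I_d)$, the divergence is

$$
\mathrm{KL}(Q\|P)=\frac{\|\theta_0\|^2+\operatorname{tr}\Sigma_\theta}{2\lambda_0}+\frac d2\log\lambda_0-\frac d2-\frac12\log\det\Sigma_\theta.\tag{3}
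$$

So it suffices to bound the trace from above and the determinant from below.

## 4 GENERALIZATION THEOREM

**Theorem 1.** *Under Assumption 1, let the hyperparameters be stable and let $\epsilon\in(0,1)$. Put $s_N=2+\frac12\log\frac N2>1.6$ and*

$$
\delta=\frac{\alpha h_-}{2}\operatorname{tr}A+\frac{\kappa\alpha^3}{4\lambda_0b}\operatorname{tr}(\Sigma A),
\qquad
\kappa=\frac{vw}{1-\alpha w\|A\|}+uh_-.
$$

*(a) With probability at least $1-\epsilon$,*

$$
\big|\mathcal R(Q)-\hat{\mathcal R}(Q)\big|\le\sqrt{\frac{C_1+C_2+\delta-s_N}{2N-1}}.\tag{4}
$$

*On this event, (1) holds exactly as printed whenever $\delta\le s_N$, and hence for all sufficiently small $\alpha$.*

*(b) Suppose that the local model and the hyperparameters do not depend on the sample. If the right side of (1) is real for all $\epsilon\in(0,1)$, then (1) holds with probability at least $1-\epsilon$, whatever the size of $\delta$.*

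**Remark 4.1 (Comparison with the Published Statement).** The two terms of $\delta$ bound the two errors discarded in [13]: the $O(\alpha)$ error in $\log\det\Sigma_\theta$ and the $O(\alpha^3)$ error in $\operatorname{tr}\Sigma_\theta$. Part (a) is therefore [13, Theorem 3] with its remainder made explicit. Part (b) concerns the narrower reading in which the local model is a population object. In that reading it proves the printed statement wherever the statement is meaningful.

**Remark 4.2 (The Remainder Is Necessary).** Take $\theta_0=0$ and $\Sigma=(2b\lambda_0/\alpha)A$. Then

$$
C_1+C_2=\tfrac12\alpha h\operatorname{tr}A+\log(N/\epsilon)+2.
$$

Let $\nu=\frac12$ and $\alpha\|A\|\le1$, which is stable for every $\beta$. As $\beta\to1$, we have $h=\frac12-\frac{\beta}{2(1-\beta^2)}\to-\infty$, so the radicand of (1) becomes negative. The first term of $\delta$ cancels this negative contribution exactly.

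**Proof of Theorem 1.** The proof rests on two lemmas, proved in Appendices A.1 and A.2.

**Lemma 1 (Scalar Variance).** *Run (2) in one dimension with $\hat g_k=a\theta_k+\xi_k$, where the $\xi_k\sim\mathcal N(0,\sigma^2)$ are independent, $a>0$, and $\alpha aw<1$. The iterates converge in law to a stationary solution that is linear in the past noise. Its variance is*

$$
\frac{\alpha\sigma^2}{2a}F(\alpha a),\qquad\text{where}\quad F(x)=\frac1{1+ux}\Big(1+\frac{vx}{1-wx}\Big).
$$

**Lemma 2 (Trace and Determinant).** *Choose an orthonormal basis in which $A=\operatorname{diag}(a_1,\dots,a_d)$, and put $V_i=\frac{\alpha}{2ba_i}F(\alpha a_i)$. Then $Q=\mathcal N(0,\Sigma_\theta)$, with*

$$
\operatorname{tr}\Sigma_\theta=\sum_i\Sigma_{ii}V_i,\qquad \det\Sigma_\theta\ge\det\Sigma\,\prod_iV_i.
$$

Since $h=v-u$, for $0\le x\le\alpha\|A\|$ we have

$$
F(x)-1-hx=\frac{x^2}{1+ux}\Big(\frac{vw}{1-wx}-uh\Big)\le\kappa x^2,
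\qquad
\frac1{F(x)}\le\frac{1+ux}{1+vx}\le1+h_-x\le e^{h_-x}.
$$

Lemma 2 therefore gives

$$
\begin{aligned}
\operatorname{tr}\Sigma_\theta&\le\frac\alpha{2b}\Big(\operatorname{tr}(\Sigma A^{-1})+\alpha h\operatorname{tr}\Sigma+\kappa\alpha^2\operatorname{tr}(\Sigma A)\Big),\\
\log\det\Sigma_\theta&\ge d\log\frac\alpha{2b}+\log\det(\Sigma A^{-1})-\alpha h_-\operatorname{tr}A.
\end{aligned}
$$

By (3), $\mathrm{KL}(Q\|P)\le C_1+C_2+\delta-\log(N/\epsilon)-2$. Proposition 1 now gives (4), which proves (a).

In (b), the quantity $C_1+C_2-\log(1/\epsilon)$ does not depend on $\epsilon$. Letting $\epsilon\to1$ shows that it is nonnegative. Since $Q$ is fixed, Hoeffding's inequality [4] gives $\Delta(Q)\le\sqrt{\log(1/\epsilon)/(2N)}$ with probability at least $1-\epsilon$, and (1) follows. □

## 5 CONVERGENCE OF MULTISTAGE QHM

We now drop Assumption 1. Stage $i=1,\dots,M$ runs (2) for $T_i$ steps with parameters $(\alpha_i,\beta_i,\nu_i)$. The momentum starts at $m_1=0$ and is carried across stages, as in the proof of [13, Theorem 4]. Let $g_k=\nabla\mathcal R(\theta_k)$, and let $\bar{\mathcal G}_i$ be the average of $\mathbb E\|g_k\|^2$ over stage $i$.

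**Theorem 2.** *Let $\mathcal R\ge\mathcal R^*$ be $L$-smooth. Given the past, let $\hat g_k$ have mean $g_k$ and satisfy $\mathbb E\|\hat g_k-g_k\|^2\le\sigma^2$. Suppose that $W_1=\alpha_i\beta_i\nu_i/(1-\beta_i)$ and $W_2=\alpha_iT_i$ do not depend on $i$, and that $2L\alpha_i\le1-\beta_i$. Then*

$$
\frac1M\sum_{i=1}^M\bar{\mathcal G}_i\le\frac{2(\mathcal R(\theta_1)-\mathcal R^*)}{MW_2}+\frac1M\sum_{i=1}^M2\alpha_iL\sigma^2.
$$

**Remark 5.1 (Constants and Step Size).** In [13, Theorem 4], the first term is the same and the coefficient of $\alpha_iL\sigma^2$ is at least $7$. For the schedule used there, $\nu_i=\frac12$ and $W_1=1/(48\sqrt2L)$, so our step size condition reads $\beta_1\ge1/(12\sqrt2)\approx0.06$. This condition is not listed in [13], but the step $Q_{1,k}\ge\alpha_k/2$ in its Appendix A.3 requires it.

Some such condition is necessary. The choice $M=1$, $\beta_1=0.01$, $\mathcal R(\theta)=\theta^2/2$, $\sigma=0$ meets the listed hypotheses but has $\alpha w>1.4$. The polynomial $\chi$ of Appendix A.1 then has a root below $-1$, and the iterates started at $\theta_1=1$ diverge.

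**Proof of Theorem 2.** Let $e_k=W_1m_k$ and $\eta_k=\theta_k-e_k$. Fix a step, drop its indices, and use primes for the next step. By (2),

$$
\eta'=\eta-\alpha\hat g,\qquad e'=\beta e+(1-\beta)W_1\hat g,\qquad (1-\beta)W_1\le\alpha\beta.
$$

Condition on the past. Smoothness of $\mathcal R$ and convexity of $\|\cdot\|^2$ give, respectively,

$$
\begin{aligned}
\mathbb E\,\mathcal R(\eta')&\le\mathcal R(\eta)-\alpha\|g\|^2+L\alpha\|e\|\|g\|+\tfrac12L\alpha^2(\|g\|^2+\sigma^2),\\
\mathbb E\|e'\|^2&\le\beta\|e\|^2+\frac{\alpha^2\beta}{1-\beta}\|g\|^2+\alpha^2\sigma^2.
\end{aligned}
$$

Also, $2\alpha\|e\|\|g\|\le(1-\beta)\|e\|^2+\frac{\alpha^2}{1-\beta}\|g\|^2$. Hence $\Phi=\mathcal R(\eta)-\mathcal R^*+\frac L2\|e\|^2\ge0$ satisfies

$$
\mathbb E\,\Phi'\le\Phi-\alpha\Big(1-\frac{L\alpha}{1-\beta}\Big)\|g\|^2+L\alpha^2\sigma^2\le\Phi-\frac\alpha2\|g\|^2+L\alpha^2\sigma^2.
$$

Take expectations, sum over all steps, and divide by $MW_2/2$. □

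## 6 RELATED WORK

### 6.1 Generalization Analysis

Mandt et al. [8] modeled constant-step SGD by a Gaussian stationary law, and He et al. [3] combined that law with McAllester's bound [9]. Sun et al. [13] extended this route to QHM. Section 3 keeps their reduction, and our simplification concerns everything after it. We know of no proof of (1) other than that of [13] and its conference version.

### 6.2 Stationary Analysis

Gitman et al. [2] obtained the stability region and the second-order expansion used in [13]. The closest exact result is due to Liu et al. [5], who derived matrix equations for the QHM covariance and a closed form in the commuting case. The variance in Lemma 1 is thus known, and our contribution there is the short derivation. Exact variances for heavy ball and Nesterov's method also appear in [10], which works one Hessian eigendirection at a time, and for Nesterov's method in [14].

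Reading identities off stationary second moments is a standard device [8, 15], and our shift resembles the half step of leapfrog integrators. The determinant bound in Lemma 2 is an instance of Oppenheim's inequality for Hadamard products [11], which we prove directly in the form needed.

### 6.3 Convergence Analysis

The sequence $\eta_k$ comes from [6, 13], whose potential involves all past increments. A potential of the form $\mathcal R(\eta)+\zeta\|\eta-\theta\|^2$ was used by Qiu et al. [12] for constant momentum, and Defazio [1] gave a related Lyapunov analysis. Theorem 2 applies that idea to multistage QHM.

## 7 CONCLUSIONS

The generalization bound for QHM follows from one scalar variance and a triangular factorization of the noise. The argument covers non-commuting $A$ and $\Sigma$ throughout the stability region. It also shows that the term of $C_2$ containing $h$ cannot be used without its remainder when $\beta\to1$ at a fixed learning rate and $\nu=\frac12$.

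## A APPENDIX

### A.1 Proof of Lemma 1

Put $x=\alpha a$. The linear recursion for $(m_k,\theta_k)$ has characteristic polynomial

$$
\chi(t)=t^2-\big(1+\beta-(1-\nu\beta)x\big)t+\beta-\beta(1-\nu)x.
$$

We have $\chi(1)=(1-\beta)x>0$, $\chi(-1)=2(1+\beta)(1-wx)>0$, and $\chi(0)<1$, so both roots lie in the open unit disc. The iterates therefore converge in law to the stationary solution, a linear series in the past noise with geometrically decaying coefficients.

Let $(m,\theta)$ and $(m',\theta')$ be consecutive states of this solution. Eliminating $\hat g$ from (2) gives $\theta'+\alpha(u+1)m'=\theta+\alpha um$. Set

$$
c=u+\tfrac12,\qquad y=\theta+\alpha cm,\qquad \gamma=1-\beta,\qquad\rho=\beta-\gamma cx.
$$

The recursion becomes

$$
y'+\tfrac\alpha2m'=y-\tfrac\alpha2m,\qquad m'=\rho m+\gamma(ay+\xi),\tag{5}
$$

where $\xi$ is independent of $(y,m)$.

Square the first equation and take expectations. By stationarity the squares cancel, which leaves $\mathbb E[ym]=0$.

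Now write $Y=\mathbb Ey^2$ and $D=\mathbb Em^2$. Multiplying the two equations in (5), and squaring the second, give respectively

$$
\alpha(1+\rho)D=2\gamma aY,\qquad(1-\rho^2)D=\gamma^2(a^2Y+\sigma^2).
$$

Since $1-\rho=\gamma(1+cx)$, eliminating $D$ gives $2a(1+ux)Y=\alpha\sigma^2$. Finally, $\gamma c=(1+\beta)w$ implies $1+\rho=(1+\beta)(1-wx)$. Together with $v=2cw$, this yields

$$
\mathbb E\theta^2=Y+\alpha^2c^2D=Y\Big(1+\frac{2\gamma c^2x}{1+\rho}\Big)=\frac{\alpha\sigma^2}{2a(1+ux)}\Big(1+\frac{vx}{1-wx}\Big).\qquad\square
$$

### A.2 Proof of Lemma 2

Coordinate $i$ follows the recursion of Lemma 1 with $a=a_i$ and $\sigma^2=\Sigma_{ii}/b$. Hence the stationary vector $\theta$ is linear in the noise, so it is a centered Gaussian, and $\mathbb E(\theta^{(i)})^2=\Sigma_{ii}V_i$. This gives the trace.

Write $\Sigma=CC^T$ with $C$ lower triangular, and $\xi_k=b^{-1/2}C\omega_k$. The coordinate sequences $\omega^{(1)},\dots,\omega^{(d)}$ are independent standard Gaussian white noises. By linearity, $\theta^{(i)}$ is the sum of a function of $\omega^{(1)},\dots,\omega^{(i-1)}$ and the response to $b^{-1/2}C_{ii}\omega^{(i)}$. That response is centered, is independent of the earlier sequences, and has variance $C_{ii}^2V_i$ by Lemma 1.

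The coordinates $\theta^{(1)},\dots,\theta^{(i-1)}$ depend only on the earlier sequences. So the squared $L^2$ distance from $\theta^{(i)}$ to their span is at least $C_{ii}^2V_i$. By Gram–Schmidt, $\det\Sigma_\theta$ is the product of these squared distances. Since $\prod_iC_{ii}^2=\det\Sigma$, the bound follows. □

### A.3 Proof of Proposition 1

This argument is standard. For fixed $\theta$, Hoeffding's lemma [4] gives $\mathbb Ee^{t\Delta(\theta)}\le e^{t^2/(8N)}$ for all real $t$. With $n=2N-1$ and an independent $G\sim\mathcal N(0,1)$,

$$
\mathbb Ee^{n\Delta(\theta)^2}=\mathbb Ee^{\sqrt{2n}\,G\Delta(\theta)}\le\mathbb Ee^{nG^2/(4N)}=\sqrt{2N}.
$$

By Fubini's theorem and Markov's inequality, $\mathbb E_Pe^{n\Delta^2}\le\sqrt{2N}/\epsilon$ with probability at least $1-\epsilon$. For every $Q$, two applications of Jensen's inequality give

$$
n\Delta(Q)^2\le\mathbb E_Q[n\Delta^2]\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^{n\Delta^2}.\qquad\square
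$$
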